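# Generic stability of systems of linear equations and inequalities: Two parameters suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems in $\mathbb R^n$ with $m\le n$ linear equations and an arbitrary set of linear inequalities. We ask how many parameters a family of perturbations, chosen before the system, needs in order to move every system away from ill-posedness. An explicit polynomial family with two real parameters does this in every dimension. For each system, the ill-posed parameter values in the unit disc form a set of dimension at most one. The distance to ill-posedness is at most $\varepsilon$ with probability at most $C\varepsilon^{1/(m+n+1)}$, where $C$ depends only on $m+n$. The construction also applies to finite-dimensional conic linear systems over arbitrary closed convex cones.

For infinitely many inequalities, $n\ge2$, and guarantees that are uniform over all systems, we prove three converse results. No $C^2$ family with one parameter works. The order $1/n$ of the exponent is optimal among $C^\infty$ families with two parameters. The least number of parameters of an affine family is exactly the least $r$ for which there is a nonsingular bilinear map $\mathbb R^{m+1}\times\mathbb R^{n+1}\to\mathbb R^r$.

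**Key words.** Distance to ill-posedness, semi-infinite systems, generic stability, nonsingular bilinear maps, metric regularity.

**AMS Subject Classification.** 90C34, 90C31, 15A39, 15A63, 49J53.

## 1 Introduction

The object of this paper is the linear system in $\mathbb R^n$

$$\sigma=\{a_t'x\ge b_t,\ t\in T;\ \ a_s'x=b_s,\ s\in S\}. \tag{1}$$

Here $T$ is any nonempty set, $S=\{1,\dots,m\}$ is disjoint from $T$, $0\le m\le n$, and the prime denotes transposition. The coefficient vectors $c_t=\binom{a_t}{b_t}$, $t\in T\cup S$, need not be bounded. The set $\Omega$ of all these systems carries the extended distance $d(\sigma,\tilde\sigma)=\sup_{t\in T\cup S}\|c_t-\tilde c_t\|$, with the Euclidean norm. Let $\Omega_c$ be the set of consistent systems. A system is *ill-posed* if it lies in $bd(\Omega_c)$, and its *distance to ill-posedness* is

$$\rho(\sigma):=d(\sigma,bd(\Omega_c))\in[0,+\infty].$$

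Cánovas, Gómez-Senent and Parra [6] computed $\rho$, extending the formula of [7] for inequalities. They showed that equations need their own treatment. Splitting an equation into two inequalities makes a consistent system ill-posed, and if the equations are kept, then $\rho$ is governed by a nonconvex set. We take up the next question. How many degrees of freedom does it take to *remove* ill-posedness when the system is not known in advance?

Under finiteness or tameness assumptions, one parameter is often enough to remove a degeneracy. The classical example is Charnes' perturbation $(\tau,\tau^2,\dots)$ of a finite linear program [9]. Bolte, Hochart and Pauwels [3] obtain constraint qualifications for semialgebraic programs with one parameter. Such assumptions are not available for (1), whose inequalities can describe any closed convex set.

The known quantitative results use many parameters. The smoothed analyses of linear programming in [4] and [11], and the average analysis for regular cones in [2], randomize all the data. For the distance from the origin to the boundary of a convex hull, one common Gaussian translation suffices [17, Lemma 2.4]. In our setting this corresponds to $m=0$ and $n+1$ parameters. For square matrices, Chenakkod, Dereziński, Dong and Rudelson [10] reduce the number of random variables to $O(n)$. We know of no earlier result for (1), or for arbitrary cones, in which the number of parameters is independent of the dimension.

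We now make the question precise. An *$r$-parameter family*, $r\ge1$, is a continuous map $Q$ from the closed unit ball $\mathbb B_r\subset\mathbb R^r$ to the Banach space of bounded functions $T\cup S\to\mathbb R^{n+1}$. Smoothness refers to the supremum norm and holds up to the boundary. The system $\sigma+Q(u)$ has coefficient vectors $c_t+Q_t(u)$. With $u$ uniformly distributed on $\mathbb B_r$, put

$$\mathcal R_Q(\varepsilon):=\sup_{\sigma\in\Omega}\ \Pr\{\rho(\sigma+Q(u))\le\varepsilon\}.$$

We call $Q$ *stabilizing* if $\mathcal R_Q(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Every system is then almost surely well-posed after perturbation. This is a uniform version of the transverse measures used to define prevalence [13].

A matrix $E\in\mathbb R^{(m+1)\times(n+1)}$, with rows and columns numbered from $0$, is regarded as a perturbation. Its row $0$ is added to every inequality, and its row $s$ is added to equation $s$. Identifying $\mathbb B_2$ with the complex unit disc, our family consists of the Hankel matrices

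$$P(z):=\left(\operatorname{Re}\frac{z^{i+j+1}}{i+j+1}\right)_{0\le i\le m,\ 0\le j\le n}. \tag{2}$$

The main result is that $P$ is stabilizing for all $m$, $n$ and $T$. With $D=m+n+1$,

$$\mathcal R_P(\varepsilon)\le(70D)^{4D}\,\varepsilon^{1/D}. \tag{3}$$

This bound is much weaker than those obtained for finite systems by perturbing all the data. For infinite $T$, however, an exponent of order $1/n$ cannot be avoided with two $C^\infty$ parameters. Moreover, (3) bounds the expectation of $\log^+(1/\rho)$ by $O(D^2\log D)$, and it is this logarithm that enters complexity estimates such as Renegar's [15].

Section 2 describes $\rho$ through approximate certificates. Section 3 gathers the results on the number of parameters in Theorem 2. It then proves an inequality comparing two perturbations of one system, together with a partial converse, and derives the lower bounds and the affine case. Section 4 proves (3) and treats finite and conic systems. Section 5 gives an application to metric regularity.

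## 2 Preliminaries

Put $e=\binom{0_n}{1}$. Let $\mathbb R_+^{(T)}$ be the set of finitely supported functions $T\to\mathbb R_+$. For $\lambda\in\mathbb R_+^{(T)}$ and $\mu\in\mathbb R^m$, write

$$c_\sigma(\lambda,\mu)=\sum_{t\in T}\lambda_tc_t+\sum_{s\in S}\mu_sc_s,\qquad \|(\lambda,\mu)\|_1=\sum_t\lambda_t+\sum_s|\mu_s|.$$

**Theorem 1** ([12, Theorem 4.4], [6, Theorem 1]) *The system $\sigma$ is inconsistent if and only if $e$ is a limit of vectors $c_\sigma(\lambda,\mu)$.*

An *$\varepsilon$-certificate* for $\sigma$ is a tuple $(\xi,\lambda,\mu,\kappa)$ with $\xi\in\mathbb R^{n+1}$, $\|\xi\|=1$, $e'\xi<0$, $\|(\lambda,\mu)\|_1=1$ and $\kappa\ge0$, such that

$$c_t'\xi\ge-\varepsilon\ \ (t\in T),\qquad |c_s'\xi|\le\varepsilon\ \ (s\in S),\qquad \|c_\sigma(\lambda,\mu)-\kappa e\|\le\varepsilon. \tag{4}$$

The next lemma restates the distance formulas of [6] and [7] in the form we need. The perturbation that produces inconsistency is the one used in [6].

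**Lemma 1** (i) *If $\rho(\sigma)<\varepsilon$, then $\sigma$ has an $\varepsilon$-certificate.*

(ii) *If $\sigma$ has an $\varepsilon$-certificate, then $\rho(\sigma)\le\varepsilon$.*

**Proof.** (i) For some $\varepsilon_1<\varepsilon$ there are a consistent system $\sigma_1$ and an inconsistent system $\sigma_2$ within distance $\varepsilon_1$ of $\sigma$. Let $x$ solve $\sigma_1$, and let $\xi$ be the normalization of $\binom{x}{-1}$. The first two conditions in (4) hold.

By Theorem 1 there are vectors $w_k=c_{\sigma_2}(\lambda^k,\mu^k)\to e$. Put $\eta_k=\|(\lambda^k,\mu^k)\|_1$. We have $w_k'\xi\ge-2\varepsilon\eta_k$ and $w_k'\xi\to e'\xi<0$, so $\liminf\eta_k>0$. Divide the multipliers by $\eta_k$ and take $\kappa=1/\eta_k$. The last norm in (4) is then at most $\varepsilon_1+\|w_k-e\|/\eta_k$, which is below $\varepsilon$ for large $k$.

(ii) Adding $\varepsilon\xi$ to each $c_t$, $t\in T$, and subtracting $(c_s'\xi)\xi$ from each $c_s$ gives a consistent system.

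Now let $\eta>0$ and $w=c_\sigma(\lambda,\mu)-(\kappa+\eta)e$. Starting again from $\sigma$, subtract $w$ from each $c_t$, $t\in T$, and $\operatorname{sign}(\mu_s)w$ from each $c_s$. The combination with multipliers $(\lambda,\mu)$ becomes $(\kappa+\eta)e$, so this system is inconsistent. The segment joining the two systems meets $bd(\Omega_c)$ and stays within distance $\varepsilon+\eta$ of $\sigma$. Let $\eta\downarrow0$. ■

The function $\rho$ is $1$-Lipschitz and positively homogeneous. Hence $\mathcal R_{\omega Q}(\omega\varepsilon)=\mathcal R_Q(\varepsilon)$ for $\omega>0$, and a stabilizing family can be made arbitrarily small. If $\rho(\sigma)=+\infty$, the same holds after any bounded perturbation, so such systems can be ignored.

A bilinear map $\Phi:\mathbb R^p\times\mathbb R^q\to\mathbb R^r$ is *nonsingular* if $\Phi(y,\xi)\neq0$ whenever $y\ne0$ and $\xi\ne0$. The least $r$ for which one exists is denoted by $p\#q$. The following facts, for $m\le n$, are classical [16, Chapter 12]. We use them only to interpret the results.

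- One has $n+1\le(m+1)\#(n+1)\le m+n+1$.
- The upper bound is attained if $\binom{m+n}{m}$ is odd (Hopf and Stiefel).
- The lower bound is attained if and only if the $n$-sphere has $m$ pointwise independent continuous tangent vector fields (Hurwitz, Radon and Adams [1]).

## 3 Stabilizing families of perturbations

The following theorem collects our results on the number of parameters.

**Theorem 2** *Let $n\ge2$ and $0\le m\le n$.*

(i) *The least number of parameters of a stabilizing family of class $C^2$ is one if $T$ is finite, and two if $T$ is infinite. Polynomial families attain these numbers.*

(ii) *The family $P$ satisfies* (3). *If $T$ is infinite, then for every $C^\infty$ two-parameter family $Q$ there is $c>0$ such that $\mathcal R_Q(\varepsilon)\ge c\,\varepsilon^{8/(n+1)}$ for $0<\varepsilon\le1$.*

(iii) *If $T$ is infinite, the least number of parameters of a stabilizing affine family is $(m+1)\#(n+1)$.*

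**Proof.** Statement (i) follows from Theorems 3(i), 5 and 6. Statement (ii) follows from Theorems 3(ii) and 5, and (iii) from Theorem 4. ■

**Example 1** Let $n=2$, $m=0$, $T=[-1,1]$ and $c_t=-(t,t^2/2,t^3/3)'$. For real $z\in[-1,1]$, the system $\sigma+P(z)$ reads

$$\int_t^z(x_1+x_2\zeta-\zeta^2)\,d\zeta\ge0,\qquad t\in[-1,1].$$

It is solved by $x=(2z,z-2)'$, for which the integrand is $(z-\zeta)(\zeta+2)$. The constraint with $t=z$ is $0'x\ge0$, so the system is ill-posed. Thus every real value of $z$ can be exceptional for a single system.

**Example 2** Let $T$ be infinite. By (iii), $m$ equations cost an affine family no extra parameters precisely when the $n$-sphere has $m$ independent vector fields. With seven equations, an affine family needs exactly $8$ parameters in $\mathbb R^7$. In $\mathbb R^8$ it needs exactly $16$, because $\binom{15}{7}$ is odd.

### 3.1 Comparing two perturbations of one system

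All our upper bounds come from an inequality in which the nominal coefficients cancel. For $m=0$ it is an approximate form of the supporting hyperplane inequality.

**Lemma 2** *Let $\rho(\sigma)<+\infty$. To each matrix $E$ one can assign $y_E\in\mathbb R^{m+1}$ and $\xi_E\in\mathbb R^{n+1}$, with $\|y_E\|_1=\|\xi_E\|=1$, so that*

$$y_E'(E-F)\xi_F\le\rho(\sigma+E)+\rho(\sigma+F)\qquad\text{for all matrices }E,F. \tag{5}$$

**Proof.** Let $(\xi,\lambda,\mu,\kappa)$ be an $\varepsilon$-certificate for $\sigma+E$, and put $y=(\sum_t\lambda_t,\mu)$. Let $\tilde\xi$ belong to an $\tilde\varepsilon$-certificate for $\sigma+F$. Then

$$c_{\sigma+E}(\lambda,\mu)'\tilde\xi\le\varepsilon+\kappa e'\tilde\xi\le\varepsilon,\qquad c_{\sigma+F}(\lambda,\mu)'\tilde\xi\ge-\tilde\varepsilon.$$

Subtracting gives $y'(E-F)\tilde\xi\le\varepsilon+\tilde\varepsilon$. For each $E$, take certificates with $\varepsilon\downarrow\rho(\sigma+E)$, and let $(y_E,\xi_E)$ be a cluster point of the pairs $(y,\xi)$. Passing to the two limits gives (5). ■

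For the converse, let $T$ be infinite and let $Q$ be any family. It may perturb different inequalities differently. The functions $Q_t$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, there are distinct indices $t_j\in T$ such that $Q_{t_j}$ converges uniformly to a function $v$. If $Q$ is $C^2$ or $C^\infty$, the same argument applies to the derivatives, so $v$ can be taken of the same class. If $Q$ is affine, so is $v$.

Let $E_S(u)$ be the matrix with rows $Q_s(u)'$, $s\in S$. Let $E(u)$ consist of the row $v(u)'$ followed by $E_S(u)$. We call $E$ a *limit matrix* of $Q$.

**Lemma 3** *Let $T$ be infinite, let $E$ be a limit matrix of $Q$, let $U\subset\mathbb B_r$ be measurable, and let $\delta\ge0$. Suppose that vectors $y_u,\xi_u$ with $\|y_u\|_1=\|\xi_u\|=1$ are given for $u\in U$, and that:*

(a) *$(y_u)_0\ge0$ and $e'\xi_u\le0$;*

(b) *the $\xi_u$ span a space of dimension at most $n+1-m$, and $g'\xi_u>1/2$ for a fixed unit vector $g$;*

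(c) *$y_u'(E(u)-E(w))\xi_w\le\delta$ for all $u,w\in U$.*

*Then $\mathcal R_Q(\varepsilon)\ge\Pr(U)$ for every $\varepsilon>2\delta$.*

**Proof.** Fix $\varepsilon_1\in(2\delta,\varepsilon)$ and put $\eta=(\varepsilon-\varepsilon_1)/2$. Choose a finite set $U_0\subset U$ such that $Q(U_0)$ is $\eta$-dense in $Q(U)$. It suffices to find $\sigma$ with $\rho(\sigma+Q(w))\le\varepsilon_1+\eta$ for all $w\in U_0$.

By (b) and (c),

$$y_u'(E(u)-E(w))\xi_w<\varepsilon_1\,g'\xi_w\qquad(u,w\in U_0). \tag{6}$$

For small $\tau>0$, replace $\xi_w$ by $\xi_w-\tau(g'\xi_w)e$, add $\tau$ to $(y_u)_0$, and normalize again. This preserves (6) and does not increase the dimension of the span. We may therefore assume that $e'\xi_w<0$ and $y_u=(\ell_u,\mu_u)$ with $\ell_u>0$.

Choose an $m\times(n+1)$ matrix $W$ with orthonormal rows such that $W\xi_w=0$ for all $w\in U_0$. For $N>0$ define

$$M(u)=NW+E_S(u),\qquad \xi_w^N=\xi_w-N^{-1}W'E_S(w)\xi_w,$$

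$$c^u=-v(u)-\ell_u^{-1}\big(M(u)'\mu_u-\varepsilon_1g\big).$$

As $N\to\infty$, we have $\xi_w^N\to\xi_w$ and $M(w)\xi_w^N\to0$. Moreover,

$$\ell_u(c^u+v(w))'\xi_w^N=\varepsilon_1g'\xi_w^N-y_u'(E(u)-E(w))\xi_w^N-\mu_u'M(w)\xi_w^N.$$

By (6), we can fix $N$ so large that, for all $u,w\in U_0$, this expression is positive, $e'\xi_w^N<0$, and $\|M(w)\xi_w^N\|\le\varepsilon_1\|\xi_w^N\|$.

Let the equations of $\sigma$ be given by the rows of $NW$. Assign the vectors $c^u$ to distinct indices $t(u)\in T$ for which $Q_{t(u)}$ is uniformly within $\eta$ of $v$. Assign $-N_1e$ to all other indices in $T$, with $N_1$ so large that $(-N_1e+Q_t(w))'\xi_w^N\ge0$ for all these $t$ and all $w\in U_0$.

Fix $w\in U_0$. The normalization of $\xi_w^N$ satisfies the first two conditions in (4) for $\sigma+Q(w)$, with tolerance $\varepsilon_1+\eta$. For the third condition, put weight $\ell_w$ on $t(w)$ and take $\mu=\mu_w$, $\kappa=0$. The resulting combination is

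$$\varepsilon_1g+\ell_w\big(Q_{t(w)}(w)-v(w)\big),$$

whose norm is at most $\varepsilon_1+\eta$. Lemma 1(ii) completes the proof. ■

### 3.2 Lower bounds for smooth families

**Theorem 3** *Let $T$ be infinite and $n\ge2$.*

(i) *If $Q$ is a $C^2$ one-parameter family, then $\inf_{\varepsilon>0}\mathcal R_Q(\varepsilon)>0$.*

(ii) *If $Q$ is a $C^\infty$ two-parameter family, then there is $c>0$ such that $\mathcal R_Q(\varepsilon)\ge c\,\varepsilon^{8/(n+1)}$ for $0<\varepsilon\le1$.*

**Proof.** Put $k=\lceil(n+1)/2\rceil$, so that $2\le k\le n$. We first define a map $f:\mathbb B_r\to\mathbb R^k$, as smooth as $Q$, with the following property. Suppose that $U$ is a ball, and that unit vectors $\theta_w$, $w\in U$, have inner product greater than $1/2$ with a fixed unit vector and satisfy

$$\theta_w'(f(u)-f(w))\le\delta\qquad(u,w\in U). \tag{7}$$

Then $\mathcal R_Q(\varepsilon)\ge\Pr(U)$ for $\varepsilon>2\delta$.

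If $m<k$, then $k\le n+1-m$. Let $f$ consist of the first $k$ coordinates of $v$, and apply Lemma 3 with $y_u=(1,0,\dots,0)$ and $\xi_w=(\theta_w,0)$.

If $m\ge k$, let $f$ consist of the first $k$ coordinates of $-E_S(\cdot)e$. Apply Lemma 3 with $\xi_w=-e$, and with $y_u$ equal to $-\theta_u/\|\theta_u\|_1$ in positions $1,\dots,k$ and zero elsewhere.

(i) Consider the plane curve formed by the first two coordinates of $f$. If its first and second derivatives are independent at an interior point, it has a convex arc there. The outer normals on a short subarc satisfy (7) with $\delta=0$. Otherwise the curve lies in a line on some interval, and a constant normal does the same.

(ii) Suppose first that the five partial derivatives of $f$ of orders one and two are independent at an interior point $u_0$. For $w$ near $u_0$, choose $\theta_w$ continuously so that $\theta_w'f$ has gradient $0$ and Hessian $-I$ at $w$. On a small disc $U$ about $u_0$, each function $\theta_w'f$, $w\in U$, is concave and has its maximum at $w$. After normalization, (7) holds with $\delta=0$. Hence $\mathcal R_Q$ is bounded away from zero.

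Otherwise these five vectors are dependent throughout the open disc. Near a point where their rank is maximal, they satisfy a nonvanishing linear relation with smooth coefficients. If its second-order coefficients vanish identically, differentiate it once. In either case we obtain an equation $\mathcal Lf=0$ near some point $u_0$. Here $\mathcal L$ is a scalar differential operator of order two, with no term of order zero and with nonzero principal symbol at $u_0$.

Let $V_j$ be the span of the derivatives of $f$ at $u_0$ of orders $1,\dots,j$, with $V_0=\{0\}$. For $j\ge2$, differentiation maps the $(j+1)$-dimensional space of binary forms of degree $j$ onto $V_j/V_{j-1}$. Differentiating $\mathcal Lf=0$ shows that this map vanishes on the multiples of the principal symbol, which form a space of dimension $j-1$. Thus $\dim V_j\le2j$ for all $j$.

Take $j=\lceil k/2\rceil-1$ and a unit vector $\theta\perp V_j$. Then

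$$|\theta'(f(u)-f(u_0))|\le C\|u-u_0\|^{j+1}.$$

So (7) holds on a small disc of radius $h$, with $\theta_w=\theta$ and $\delta=2Ch^{j+1}$. This gives $\mathcal R_Q(\varepsilon)\ge c\,\varepsilon^{2/(j+1)}$ for $0<\varepsilon\le1$. Finally, $2/(j+1)\le4/k\le8/(n+1)$. ■

### 3.3 Affine families

**Theorem 4** *Put $r_0=(m+1)\#(n+1)$.*

(i) *If $T$ is infinite and $Q$ is an affine family with $r<r_0$ parameters, then $\mathcal R_Q(\varepsilon)=1$ for every $\varepsilon>0$.*

(ii) *For every $T$ there is an affine family $Q$ with $r_0$ parameters such that $\mathcal R_Q(\varepsilon)\le C\varepsilon$, where $C$ depends only on $m$ and $n$.*

**Proof.** (i) Write a limit matrix as $E(u)=E^0+\sum_{i=1}^ru_iE^i$. The bilinear map $\Phi(y,\xi)=(y'E^i\xi)_{i=1}^r$ vanishes at some pair with $\|y\|_1=\|\xi\|=1$. Changing signs, we may assume $y_0\ge0$ and $e'\xi\le0$. Since $m\le n$, Lemma 3 applies to these constant vectors, with $U=\mathbb B_r$, $g=\xi$ and $\delta=0$.

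(ii) Choose $E^1,\dots,E^{r_0}$ so that $\Phi$ is nonsingular, and let $Q(u)=\sum_iu_iE^i$. By compactness, the set $\{\|y\|_1=\|\xi\|=1\}$ is covered by finitely many compact products $Y_j\times X_j$ with the following property: there are unit vectors $d_j$ and a number $\gamma>0$ such that $d_j'\Phi\ge\gamma$ on $Y_j\times X_j$.

Fix $\sigma$. Let $U_j$ be the set of $u$ such that $\rho(\sigma+Q(u))\le\varepsilon$ and the pair assigned to $Q(u)$ by Lemma 2 lies in $Y_j\times X_j$. By (5) and compactness, for any $u,w\in cl(U_j)$ there is $(y,\xi)\in Y_j\times X_j$ with

$$(u-w)'\Phi(y,\xi)\le2\varepsilon.$$

If $u-w=\tau d_j$ with $\tau>0$, it follows that $\tau\le2\varepsilon/\gamma$. By Fubini's theorem, $cl(U_j)$ has volume $O(\varepsilon)$, uniformly in $\sigma$. Sum over $j$. ■

## 4 Distance to ill-posedness under the two-parameter family

To $y=(y_0,\dots,y_m)$ and $\xi=(\xi_0,\dots,\xi_n)$ associate the polynomials $p(\zeta)=\sum y_i\zeta^i$ and $q(\zeta)=\sum\xi_j\zeta^j$. The family (2) is designed so that

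$$y'(P(z)-P(w))\xi=\operatorname{Re}\int_w^zp(\zeta)q(\zeta)\,d\zeta. \tag{8}$$

In (5), $p$ depends on $z$ and $q$ depends on $w$, with no regularity at all. Nevertheless, after sorting the points into classes, the integral behaves at most scales like a multiple of a positive power of $z-w$ with a controlled phase. In the plane, the real part of such a term is positive in some direction, and (5) excludes that direction.

Two standard devices enter the proof. One is to separate scales by the roots of a polynomial (see, e.g., [8]). The other is to cover a set whose chords avoid a cone (see [14, Chapter 15]).

**Lemma 4** *Let $m,n\ge0$ be any integers with $D=m+n+1\ge2$. Let $\varepsilon\ge0$ and $U\subset\mathbb B_2$. For each $z\in U$, let $p_z$ and $q_z$ be polynomials of degrees at most $m$ and $n$, whose coefficient vectors have $\ell_1$-norm at least $1$. Suppose that*

$$\operatorname{Re}\int_w^zp_z(\zeta)q_w(\zeta)\,d\zeta\le2\varepsilon\qquad(z,w\in U). \tag{9}$$

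*Then $U$ has outer probability at most $(70D)^{4D}\varepsilon^{1/D}$. If $\varepsilon=0$, its upper box dimension is at most $1$.*

**Proof.** *Step 1: types.* For $z\in U$, factor

$$p_z(\zeta)=A\prod_{l=1}^{m}\big(\beta_l(\zeta-z)-\alpha_l\big),\qquad q_z(\zeta)=B\prod_{l=m+1}^{D-1}\big(\beta_l(\zeta-z)-\alpha_l\big),$$

where $\max\{|\alpha_l|,|\beta_l|\}=1$. All these constants depend on $z$, and $\beta_l=0$ is allowed. Each factor has coefficient norm at most $3$, so $|A|\ge3^{-m}$ and $|B|\ge3^{-n}$.

For an integer $J\ge0$, the *$J$-type* of $z$ is $(j_1,\dots,j_{D-1})$, where

$$j_l=\min\{J,\lfloor\log_2(1/|\alpha_l|)\rfloor\},$$

with $j_l=J$ if $\alpha_l=0$. Thus $|\alpha_l|\le2^{-j_l}$ always, and $|\alpha_l|>2^{-j_l-1}$ if $j_l<J$. Call the type *admissible* if

$$\varepsilon\le12^{-D}\,2^{-J-\sum_lj_l}. \tag{10}$$

Put $K=20D$ and $\Gamma=16(1152K^2)^D$. In Steps 2 and 3 we prove the following.

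**Claim.** *The points of $U$ of a given admissible $J$-type can be covered by $\Gamma2^J$ sets of diameter at most $2^{-J}$.*

*Step 2: the leading term.* List the distinct numbers among $0,J,j_1,\dots,j_{D-1}$ as $0=i_0<\dots<i_R=J$. Then $R\le D$. Fix $\nu\in\{1,\dots,R\}$, and put $L=2^{-i_{\nu-1}}$ and $\ell=2^{-i_\nu}$.

Call the index $l$ *near* if $j_l\ge i_\nu$, and *far* otherwise. Let $a$ and $b$ be the numbers of near indices in $\{1,\dots,m\}$ and $\{m+1,\dots,D-1\}$, respectively. Define

$$A_\nu(z)=A\prod_{l\le m,\ \rm near}\beta_l\prod_{l\le m,\ \rm far}(-\alpha_l),$$

and define $B_\nu(z)$ in the same way from $q_z$.

Let $z,w$ have the given type, and suppose that $h=z-w$ satisfies

$$K\ell\le|h|\le L/K. \tag{11}$$

Put $\eta=2/K$. At both points, near indices satisfy $|\alpha_l|\le\eta|h|$ and $|\beta_l|=1$, while far indices satisfy $|\alpha_l|\ge|h|/\eta$. Hence, for $\zeta=w+\tau h$ with $0\le\tau\le1$,

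$$p_z(\zeta)q_w(\zeta)=(-1)^aA_\nu(z)B_\nu(w)\,h^{a+b}\prod_{l=1}^{D-1}\big(x_l(\tau)+\omega_l(\tau)\big),\qquad|\omega_l(\tau)|\le\eta.$$

Here $x_l=1-\tau$ for the $a$ near factors of $p_z$, $x_l=\tau$ for the $b$ near factors of $q_w$, and $x_l=1$ for the far factors.

Since $x_l\ge0$, we have $|\prod(x_l+\omega_l)-\prod x_l|\le\prod(x_l+\eta)-\prod x_l$. Put

$$I=\int_0^1(1-\tau)^a\tau^b\,d\tau=\frac{a!\,b!}{(a+b+1)!}\ge4^{-a-b}.$$

Extending the interval of integration to $[-\eta,1+\eta]$ gives

$$\int_0^1\prod_l(x_l+\eta)\,d\tau\le(1+\eta)^{D-1-a-b}(1+2\eta)^{a+b+1}I\le\exp(1/5)\,I<\tfrac54I.$$

Therefore

$$\left|\int_w^zp_zq_w\,d\zeta-H\right|\le\frac{|H|}4,\qquad H:=(-1)^aA_\nu(z)B_\nu(w)\,I\,h^{a+b+1}. \tag{12}$$

We have $|h|\ge2^{-J}$, and $|h|\ge2^{-j_l}$ for near $l$. For far $l$ we have $|\alpha_l|>2^{-j_l-1}$. With (10), these bounds give

$$|H|\ge12^{1-D}\,2^{-J-\sum_lj_l}\ge12\varepsilon,\qquad H\ne0. \tag{13}$$

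*Step 3: an excluded direction.* Divide the plane into $12$ sectors of angle $\pi/6$. Sort the points of the given type according to the sectors containing $A_\nu(z)$ and $B_\nu(z)$, for all $\nu$. This produces at most $144^D$ classes.

Fix a class and an index $\nu$. For $z,w$ in the class, the argument of $(-1)^aA_\nu(z)B_\nu(w)$ is within $\pi/6$ of a fixed angle $\varphi$. Put $\psi=-\varphi/(a+b+1)$.

Suppose that (11) holds and that $\arg h$ is within $\pi/(6D)$ of $\psi$. Then $\arg H$ is within $\pi/3$ of $0$. By (12) and (13), the left side of (9) is at least $|H|/4>2\varepsilon$, a contradiction. Since $z$ and $w$ can be exchanged, no chord of the class satisfies (11) while making an angle of at most $\pi/(6D)$ with the line of direction $\psi$.

Let $V$ be a subset of the class of diameter at most $L$. It lies in a square of side $L$ with one side in direction $\psi$. Cut this square into $4KL/\ell$ rectangles, of length $L/(2K)$ in direction $\psi$ and of width $\ell/2$.

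Two points of $V$ in the same rectangle differ by less than $K\ell$ in direction $\psi$. Otherwise their chord would satisfy (11) and make an angle of at most $1/(2K)$ with that direction. So the part of $V$ in each rectangle is covered by $2K$ squares of side $\ell/2$. Consequently $V$ is covered by $8K^2L/\ell$ sets of diameter at most $\ell$.

Cover the disc by $16$ squares of side $1/2$, and apply this subdivision successively for $\nu=1,\dots,R$. The ratios $L/\ell$ have product $2^J$. Summing over the classes proves the Claim.

*Step 4: summation over types.* If $\varepsilon=0$, every type is admissible. For each $J$, the set $U$ is then covered by $(J+1)^{D-1}\Gamma2^J$ sets of diameter at most $2^{-J}$. Its upper box dimension is therefore at most $1$, and it is a null set.

Let $\varepsilon>0$, and put $\Lambda=-\log_2(12^D\varepsilon)$. We may assume $\Lambda\ge0$, since otherwise the asserted bound exceeds $1$. By the Claim, each admissible $J$-type has outer probability at most $\Gamma2^{-J}$.

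For a fixed $z$, the quantity $J+\sum_lj_l$ vanishes at $J=0$ and grows by between $1$ and $D$ when $J$ grows by one. Assign to $z$ the largest $J$ for which this quantity is at most $\Lambda$. The corresponding type is admissible, and $J=J_0+i$ with $J_0=\lfloor\Lambda/D\rfloor$ and $i\ge0$. By maximality,

$$\sum_l(J-j_l)=DJ-\Big(J+\sum_lj_l\Big)<DJ-\Lambda+D\le D(i+1).$$

Hence at most $(D(i+1))^{D-1}$ types occur for a given $i$.

We have $2^{-J_0}\le24\varepsilon^{1/D}$ and

$$\sum_{i\ge0}(i+1)^{D-1}2^{-i}\le(D-1)!\sum_{i\ge0}\binom{i+D-1}{D-1}2^{-i}=(D-1)!\,2^D.$$

The outer probability of $U$ is thus at most

$$24\,\Gamma\,(2D^2)^D\varepsilon^{1/D}=384\,(921600D^4)^D\varepsilon^{1/D}\le(70D)^{4D}\varepsilon^{1/D}.\qquad■$$

**Theorem 5** *Let $T$ be arbitrary, $\sigma\in\Omega$ and $D=m+n+1$. The set of $z\in\mathbb B_2$ for which $\sigma+P(z)$ is ill-posed is closed and has upper box dimension at most $1$. For $z$ uniform on $\mathbb B_2$ and every $\varepsilon>0$,*

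$$\Pr\{\rho(\sigma+P(z))\le\varepsilon\}\le(70D)^{4D}\varepsilon^{1/D}.$$

*Moreover,*

$$\mathbb E\,\log^+\frac1{\rho(\sigma+P(z))}\le4D^2\log(70D)+D.$$

**Proof.** For $\varepsilon\ge0$, the set $U=\{z:\rho(\sigma+P(z))\le\varepsilon\}$ is closed. Let $p_z$ and $q_z$ have as coefficients the vectors $y_{P(z)}$ and $\xi_{P(z)}$ of Lemma 2. By (5) and (8), condition (9) holds on $U$. Lemma 4 gives the first two assertions.

With $C=(70D)^{4D}$, the expectation is at most $\int_0^\infty\min\{1,C\exp(-\tau/D)\}\,d\tau=D\log C+D$. ■

Example 1 shows that the exceptional set can have dimension exactly one.

### 4.1 The finite case

When $T$ is finite, complementarity makes the comparison inequality two-sided. Real values of $z$ are then enough.

**Theorem 6** *Let $T$ be finite and let $z$ be uniform on $[-1,1]$. For every $\sigma\in\Omega$ and $\varepsilon>0$,*

$$\Pr\{\rho(\sigma+P(z))\le\varepsilon\}\le2^{|T|+1}(70D)^{4D}\varepsilon^{1/D}.$$

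**Proof.** For each $z$ in this event, choose an ill-posed system $\sigma_z$ within distance $\varepsilon$ of $\sigma+P(z)$. By Lemma 1(i) and compactness, there is a normalized tuple $(\xi_z,\lambda^z,\mu^z,\kappa_z)$ that satisfies (4) for $\sigma_z$ with tolerance zero, and with $e'\xi_z\le0$.

Multiply $c_{\sigma_z}(\lambda^z,\mu^z)=\kappa_ze$ by $\xi_z$. It follows that $\xi_z$ is orthogonal to the coefficient vectors of $\sigma_z$ indexed by the support of $\lambda^z$, and that $e'\xi_z=0$ if $\kappa_z>0$.

Sort the points into at most $2^{|T|+1}$ groups according to the support of $(\lambda^z,\kappa_z)$. For $z,w$ in the same group,

$$c_{\sigma_z}(\lambda^z,\mu^z)'\xi_w=0=c_{\sigma_w}(\lambda^z,\mu^z)'\xi_w.$$

Let $p_z$ and $q_z$ have coefficients $(\sum_t\lambda_t^z,\mu^z)$ and $\xi_z$. The integral in (8) is now real, so

$$\left|\int_w^zp_zq_w\,d\zeta\right|\le2\varepsilon.$$

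By (12) and (13), two points of one group and one admissible $J$-type cannot satisfy (11). Cut an interval of length $L$ into $K$ equal parts. In each part, these points are at distance less than $K\ell$ from one another. They are therefore covered by $K^2$ intervals of length $\ell$ in all.

Iterating over $\nu$, each admissible $J$-type within a group has outer probability at most $K^{2D}2^{-J}\le\Gamma2^{-J}$. The summation in Step 4 of Lemma 4 now applies to each group. ■

### 4.2 Conic linear systems

In this subsection $m,n\ge1$ are unrestricted. Let $C_X\subset\mathbb R^n$ and $C_Y\subset\mathbb R^m$ be closed convex cones, and consider

$$b-Ax\in C_Y,\qquad x\in C_X. \tag{14}$$

For $Z=[A\ \ b]$, let $\rho(Z)$ be the distance in the spectral norm from $Z$ to the boundary of the set of consistent data. Let $\hat P(z)$ consist of the first $m$ rows of (2).

**Theorem 7** *For all $C_X$, $C_Y$ and $Z$, the conclusions of Theorem 5 hold for $Z+\hat P(z)$, with $D=m+n$.*

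**Proof.** Let $Z_1=[A_1\ b_1]$ be inconsistent. Then $b_1$ lies outside the convex cone $A_1C_X+C_Y$. So there is a unit vector $y$ with

$$y'b_1\ge0\ge y'(A_1x+w)\qquad(x\in C_X,\ w\in C_Y).$$

Let $Z_2$ have a solution $x$, and let $\xi$ be the normalization of $\binom{x}{-1}$. Then $y'Z_1\xi\le0\le y'Z_2\xi$. Note that $y$ depends only on $Z_1$, and $\xi$ only on $Z_2$.

If $\rho(Z+E)<\varepsilon$ and $\rho(Z+F)<\tilde\varepsilon$, choose $Z_1$ within $\varepsilon$ of $Z+E$ and $Z_2$ within $\tilde\varepsilon$ of $Z+F$. This gives $y'(E-F)\xi\le\varepsilon+\tilde\varepsilon$. Taking cluster points as in Lemma 2 yields the analogue of (5), with Euclidean unit vectors. Apply Lemma 4 with degrees $m-1$ and $n$. ■

In particular, for given $m$ and $n$, one two-parameter family serves linear, second-order, semidefinite and copositive systems alike.

## 5 Metric regularity

Suppose now that $T$ is a compact Hausdorff space and that $t\mapsto c_t$ is continuous. The perturbations $P(z)$ preserve this property. Associate with (1) the mapping

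$$F_\sigma(x)=a(\cdot)'x-\big(\mathcal C(T,\mathbb R_+)\times\{0_S\}\big),$$

with values in $\mathcal C(T,\mathbb R)\times\mathbb R^S$ under the supremum norm. For a solution $\bar x$ of $\sigma$, let $\operatorname{reg}(\sigma,\bar x)$ be the modulus of metric regularity of $F_\sigma$ at $\bar x$ for $b$. This is the infimum of the numbers $k$ such that

$$d(x,F_\sigma^{-1}(\tilde b))\le k\,d(\tilde b,F_\sigma(x))$$

for all $(x,\tilde b)$ near $(\bar x,b)$. By [5] (see also [6, Theorem 10]),

$$\frac1{\operatorname{reg}(\sigma,\bar x)}=\inf\left\{\|u\|:\ \binom{u}{u'\bar x}=c_\sigma(\lambda,\mu),\ \ \|(\lambda,\mu)\|_1=1\right\}. \tag{15}$$

**Corollary 1** *Under these assumptions, for $z\in\mathbb B_2$ outside a closed set of upper box dimension at most $1$, the modulus $\operatorname{reg}(\sigma+P(z),\bar x)$ is finite at every solution $\bar x$ of $\sigma+P(z)$. For $k>0$, the probability that some solution satisfies*

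$$\operatorname{reg}(\sigma+P(z),\bar x)\ge k\sqrt{1+\|\bar x\|^2}$$

*is at most $(70D)^{4D}k^{-1/D}$, where $D=m+n+1$.*

**Proof.** Let $\bar x$ solve $\tilde\sigma=\sigma+P(z)$, and let $(u,\lambda,\mu)$ be as in (15) for $\tilde\sigma$. The normalization of $\binom{\bar x}{-1}$, together with $(\lambda,\mu)$ and $\kappa=0$, is an $\varepsilon$-certificate with $\varepsilon=\|u\|\sqrt{1+\|\bar x\|^2}$. By Lemma 1(ii),

$$\rho(\tilde\sigma)\le\frac{\sqrt{1+\|\bar x\|^2}}{\operatorname{reg}(\tilde\sigma,\bar x)}.$$

Both assertions follow from Theorem 5. ■
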